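\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hs}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\PY}{\mathcal P(\mathcal Y)}
\newcommand{\HP}{\mathcal H_{\mathcal P}}
\newcommand{\kP}{k_{\mathcal P}}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\ACMMD}{ACMMD}
\DeclareMathOperator{\TV}{TV}

\title{Elementary Proofs for the Kernel-Based Evaluation\\
of Conditional Sequence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
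We give short, self-contained proofs of the guarantees behind the Augmented
Conditional Maximum Mean Discrepancy (ACMMD) of Glaser et al.\ (2024). Their
central result expresses the ACMMD through conditional mean embeddings and shows
that it vanishes only for a correct model. We derive the formula by evaluating
one linear functional, and the vanishing criterion by taking two limits in one
scalar identity. Their companion result, used to assess reliability, is the
universality of the exponentiated MMD kernel on distributions of sequences. We
prove it by writing down the approximating functions, which are weighted
Bernstein polynomials, and bounding the variance of a sample mean. This replaces
the Banach--Alaoglu, Riesz--Markov and Stone--Weierstrass theorems, gives an
error bound, and identifies exactly which functions can be uniformly
approximated.
\end{abstract}

\section{Introduction}

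A conditional sequence model maps an input, such as a protein backbone, to a
distribution over sequences. Two questions can be asked about it. The model is
\emph{accurate} if its prediction is the true law of the sequence given the
input. It is \emph{reliable} if its prediction is the true law of the sequence
given the prediction. \citet{glaser} measure departures from these properties by
two kernel discrepancies, the ACMMD and the ACMMD--Rel.

Such a discrepancy is useful only if no departure escapes it. The main
theoretical result of \citet{glaser}, their Lemma~3.2, guarantees this for the
ACMMD when the kernels are universal. Their Proposition~4.2 supplies the
universal kernel needed to carry the guarantee over to reliability. Both proofs
rest on substantial outside results: the structure and universality theory of
operator-valued kernels in the first case, and weak-$\star$ compactness together
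with a universality theorem for compact subsets of Hilbert space in the second.

\paragraph{Contributions}
We prove both results without those tools. Theorem~\ref{thm:main} contains the
complete form of Lemma~3.2. Its proof shows directly that, for each sequence, the
probability assigned by the model has zero mean squared error.
Theorem~\ref{thm:univ} gives the universality of Proposition~4.2, whose wording
needs a clarification that we make in Section~\ref{sec:rel}. Its proof is
constructive: to approximate a function at a distribution $q$, we sample from $q$
and average the function over the resulting empirical distributions. The two
theorems combine to show that the ACMMD--Rel detects every failure of
reliability. We use only textbook measure theory, metric topology and Hilbert
space geometry. Section~\ref{sec:related} compares the arguments with the other
proofs known to us and credits the ideas that we borrow.

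\section{Problem Setting}\label{sec:setting}

Let $\Y$ be the set of finite sequences over a finite alphabet. We use only that
it is countably infinite and discrete. We identify a distribution $q\in\PY$ with
its mass function, and write $\delta_y$ for the indicator function of $\{y\}$.
The input $X$ has law $\PP_X$ on a measurable space $\X$. Given $X=x$, the
observed sequence $Y$ has law $\PP_{|x}$ and the model's sample $\tilde Y$ has
law $Q_{|x}$, both depending measurably on $x$.

All kernels are real, positive definite and measurable. Functions in the
reproducing kernel Hilbert space (RKHS) $\Hs_k$ of a kernel $k$ are then
measurable, being pointwise limits of linear combinations of the $k(z,\cdot)$. A
kernel on a locally compact space (always taken to be Hausdorff) is
\emph{$C_0$-universal} if its RKHS is a uniformly dense subspace of $C_0$, the
continuous functions vanishing at infinity. We fix kernels $k_\X$ and $k_\Y$ with
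RKHSs $\Hs_\X$ and $\Hs_\Y$, and write
\[
k_y=k_\Y(y,\cdot),\qquad \mu_q=\sum_y q(y)k_y,\qquad
\MMD(q,q')=\|\mu_q-\mu_{q'}\|
\]
whenever the series converge absolutely. Thus
$\langle g,\mu_q\rangle=\sum_y q(y)g(y)$ for $g\in\Hs_\Y$.

We need one standard fact about kernels \citep[Theorem~4.21]{sc}. Its proof is
recalled in Appendix~\ref{app:feature}.

\begin{lemma}\label{lem:feature}
Suppose that $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$ for a map $\Phi$ into a
Hilbert space $\mathcal W$. Then $v\mapsto\langle v,\Phi(\cdot)\rangle$ maps
$\mathcal W$ onto $\Hs_k$, and the closed unit ball onto the closed unit ball.
\end{lemma}

\section{Conditional Goodness-of-Fit with Product Test Functions}\label{sec:gof}

In this section, we recall the ACMMD and state the main theorem.

\begin{definition}[\citealp{glaser}]
For the product kernel $k((x,y),(x',y'))=k_\X(x,x')k_\Y(y,y')$,
\[
\ACMMD(\PP_|,Q_|)=\sup_{h\in\Hs_k,\ \|h\|\le1}
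\E\big[h(X,Y)-h(X,\tilde Y)\big].
\]
\end{definition}

Let $\V$ be the vector-valued RKHS with kernel $k_\X(x,x')I_{\Hs_\Y}$. By
definition, it is the Hilbert space of functions $v:\X\to\Hs_\Y$ that contains
the functions $K_xg=k_\X(x,\cdot)g$ and satisfies
\begin{equation}\label{eq:repro}
\langle v,K_xg\rangle_\V=\langle v(x),g\rangle_{\Hs_\Y}
\qquad(x\in\X,\ g\in\Hs_\Y).
\end{equation}
We use no other property of $\V$. The difference of the conditional mean
embeddings, and its image under the integral operator of this kernel,
are\footnote{\citet{glaser} regard $\V$ as a subspace of
$L^2(\PP_X;\Hs_\Y)$. This inclusion holds when $\E k_\X(X,X)<\infty$, because
\eqref{eq:repro} gives $\|v(x)\|^2\le k_\X(x,x)\|v\|^2$. We do not need it.}
\[
\Delta(x)=\mu_{\PP_{|x}}-\mu_{Q_{|x}},\qquad
(T\Delta)(x)=\int k_\X(x,x')\Delta(x')\,\PP_X(\mathrm dx').
\]

\begin{theorem}\label{thm:main}
Assume that $k_\Y(Y,Y)$ and $k_\X(X,X)k_\Y(Y,Y)$ have finite expectations, and
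likewise with $\tilde Y$ in place of $Y$.
\begin{enumerate}
\item[(a)] The function $T\Delta$ is well defined and belongs to $\V$, and
$\ACMMD(\PP_|,Q_|)=\|T\Delta\|_\V$.
\item[(b)] Assume also that
\begin{equation}\tag{U}\label{eq:U}
\begin{gathered}
\Hs_\X\text{ is a dense subspace of }L^1(\PP_X),\text{ and}\\
\text{each }\delta_y\text{ is a uniform limit of functions in }\Hs_\Y.
\end{gathered}
\end{equation}
Then
\[
\ACMMD(\PP_|,Q_|)=0\iff\PP_{|x}=Q_{|x}\ \ \PP_X\text{-a.e.}
\iff\Delta=0\ \ \PP_X\text{-a.e.}
\]
\item[(c)] Condition \eqref{eq:U} holds if $\X$ is locally compact and second
countable, with its Borel $\sigma$-algebra, and $k_\X$ and $k_\Y$ are
$C_0$-universal.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For (a), the ACMMD is the norm of a
linear functional on $\V$, and \eqref{eq:repro} shows that $T\Delta$ represents
this functional. For (b), a vanishing ACMMD gives
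$\E[f(X)(g(Y)-g(\tilde Y))]=0$ for all $f\in\Hs_\X$ and $g\in\Hs_\Y$. We let $g$
tend to $\delta_y$, and then let $f$ tend to the model's error
$x\mapsto\PP_{|x}(y)-Q_{|x}(y)$. The left side becomes the mean square of that
error. Condition \eqref{eq:U} involves no topology on $\X$, which will matter in
the next section.

\section{Assessing Reliability with Bernstein Polynomials}\label{sec:rel}

The model is reliable if $\PP(Y\in\cdot\mid Q_{|X})=Q_{|X}$ almost surely. The
ACMMD--Rel is the ACMMD obtained by taking the prediction $Q_{|X}\in\PY$ as the
input and the identity map of $\PY$ as the model. As the kernel on inputs,
\citet{glaser} propose
\[
\kP(q,q')=\exp\big(-\MMD^2(q,q')/(2\sigma^2)\big),\qquad\sigma>0,
\]
whose RKHS we denote by $\HP$. They assume that $k_\Y$ vanishes at infinity on
$\Y\times\Y$ and has \emph{discrete masses}, meaning that $\delta_y\in\Hs_\Y$ for
every $y$.

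\paragraph{The meaning of universality on $\PY$}
Their Proposition~4.2 calls $\kP$ $C_0$-universal for the total variation (TV)
topology. This term cannot be read literally: no point of $\PY$ has a compact
neighborhood, so $C_0(\PY)=\{0\}$ (Appendix~\ref{app:c0}). What their proof
establishes on $\PY$ is uniform approximation of the functions
$q\mapsto\varphi(\mu_q)$, where $\varphi$ is continuous on a compact subset of
$\Hs_\Y$ containing every $\mu_q$. All such functions are uniformly continuous
for the MMD. We show that every MMD-uniformly continuous function can be
uniformly approximated, and that no other function can. We also prove
universality on compact sets, in $L^p$, and in the sense of separating signed
measures.

\paragraph{Explicit approximants}
Suppose that $k_\Y$ is bounded. Number the sequences, so that $\Y=\{1,2,\dots\}$,
and put
\[
\kappa_n=\sup_{y\ge n}\|k_y\|,\qquad\kappa=\kappa_1,\qquad
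w(q)=\exp\big(-\|\mu_q\|^2/(2\sigma^2)\big).
\]
Then $e^{-\kappa^2/(2\sigma^2)}\le w\le1$. A kernel that vanishes at infinity is
bounded and has $\kappa_n\to0$.

\begin{definition}[Weighted Bernstein approximant]\label{def:bern}
For $q\in\PY$, draw $\xi_1,\dots,\xi_n$ independently from $q$, and let
$\hat q_n$ be the empirical distribution of
$\min(\xi_1,n),\dots,\min(\xi_n,n)$. For $F:\PY\to\mathbb R$, set
\[
F_n(q)=w(q)\,\E\big[(F/w)(\hat q_n)\big].
\]
\end{definition}

\begin{theorem}\label{thm:univ}
Let $k_\Y$ be bounded and have discrete masses. Then $F_n\in\HP$ for every $F$
and $n$, and the following hold.
\begin{enumerate}
\item[(a)] If $k_\Y$ vanishes at infinity, then $F_n\to F$ uniformly on $\PY$ for
every MMD-uniformly continuous $F$. These functions form exactly the uniform
closure of $\HP$.
\item[(b)] If $F$ is bounded and TV-continuous, then the $F_n$ are uniformly
bounded and converge to $F$ uniformly on every TV-compact set.
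\item[(c)] $\HP$ is dense in $C(S)$ for every TV-compact set $S$, and in
$L^p(\nu)$ for every finite Borel measure $\nu$ on $\PY$ and $1\le p<\infty$. The
only finite signed Borel measure that annihilates $\HP$ is zero.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:univ}, rests on two observations. First, $F_n/w$
is a polynomial in $q(1),\dots,q(n-1)$, and discrete masses make each $q(y)$ a
continuous linear function of $\mu_q$. This puts $F_n$ in $\HP$. Second,
$\mu_{\hat q_n}$ is a truncated sample mean, so it is close to $\mu_q$. The
argument is quantitative: if $F/w$ is $L$-Lipschitz for the MMD, then
\begin{equation}\label{eq:rate}
\|F_n-F\|_\infty\le L\big(\kappa/\sqrt n+2\kappa_n\big).
\end{equation}

\paragraph{From universality to reliability}
Since $\PY$ is not locally compact, Lemma~3.2 of \citet{glaser} does not apply to
it as stated. Theorem~\ref{thm:main}(b) does, and gives the conclusion they seek
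(Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:rel}
Let $k_\Y$ be bounded and have discrete masses. Then the ACMMD--Rel with kernels
$\kP$ and $k_\Y$ is zero if and only if the model is reliable.
\end{corollary}

The corollary does not require $k_\Y$ to vanish at infinity. In particular, it
allows kernels normalized by $k_\Y(y,y)=1$.

\section{Related Work}\label{sec:related}

\paragraph{Conditional discrepancies}
We know of two earlier routes to the vanishing criterion. The first uses
universal operator-valued kernels. \citet{glaser} follow it, after
\citet{jitkrittum}. They obtain the norm formula from a tensor product
isomorphism \citep[Example~6]{carmeli}, deduce $\Delta=0$ from an injectivity
theorem for $T$ \citep[Theorem~2]{carmeli}, and return to distributions by
\citet[Theorem~5.2]{park}. The recent criterion of \citet{matteucci} for
conditional Stein discrepancies also rests on operator-valued universality.

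The second route shows that the product kernel separates joint distributions
\citep{lyons,szabo}, and then uses uniqueness of conditional distributions. It
appears in \citet{widmann} and \citet{moskvichev}. The latter also give an
operator formula for the discrepancy under a smoothness assumption. Treating the
two factors of a product kernel one at a time is an idea from this line of work
and from kernel independence testing \citep{gretton}, and our proof of
Theorem~\ref{thm:main}(b) is a pared-down form of it. Taking the model's own
error as the test function ends the argument at once, with no need to embed
signed measures or identify joint laws.

\paragraph{Kernels on distributions}
The closest result to Theorem~\ref{thm:univ} is that of \citet{christmann}, who
prove universality of Gaussian kernels on compact subsets of Hilbert space from a
Taylor feature map and the Stone--Weierstrass theorem. \citet{glaser} reduce to
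it by the Riesz--Markov and Banach--Alaoglu theorems. We keep the Taylor feature
map, which \citet{steinwart} already used for this purpose, and dispense with the
other steps. \citet{guella} and \citet{ziegel} treat Gaussian kernels on whole
Hilbert spaces. The latter show that these kernels separate signed measures,
using the uniqueness theorem for moment generating functions and
finite-dimensional projections, and they also study kernels on sets of measures.
The density statements in Theorem~\ref{thm:univ} can be derived from these works,
so our contribution is the direct proof and the approximants. That discrete
masses make the MMD metrize $\PY$ is due to \citet{amin}; we reprove it in
\eqref{eq:top}.

\paragraph{Bernstein polynomials}
Approximating a function by its expectation at an empirical frequency is the idea
of \citet{bernstein}. Its extension to functions of probability measures on
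compact spaces is also classical \citep{schnabl,dubins}. We add a truncation and
the weight $w$, which together place the approximant in $\HP$. We are not aware
of an earlier use of this construction for the kernel $\kP$.

\section{Discussion}

Table~\ref{tab:compare} lists what replaces each outside ingredient of the
original proofs. The savings come from working with the coordinates $q(y)$ of a
distribution on sequences. A model can be checked one coordinate at a time, and
the law of a truncated sample is a polynomial in those coordinates. We have not
revisited the estimators and bootstrap tests of \citet{glaser}, which are
separate results. It would be interesting to combine \eqref{eq:rate} with bounds
on $\|F_n\|_{\HP}$ to study the power of their reliability test.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
Statement & \citet{glaser} & This paper\\
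\midrule
Norm formula & Tensor product isomorphism, commuted with vector integrals &
Evaluation of one functional\\[2pt]
Vanishing criterion & Operator-valued universality, injectivity of $T$,
Park--Muandet theorem & Two limits in a scalar identity\\[2pt]
Universality of $\kP$ & Riesz--Markov, Banach--Alaoglu, Christmann--Steinwart
(Stone--Weierstrass) & An explicit polynomial and the variance of a sample mean\\
\bottomrule
\end{tabular}
\caption{Main ingredients of the two sets of proofs.}\label{tab:compare}
\end{table}

\section*{Impact Statement}
This work simplifies the justification of an existing evaluation method. Its
guarantees concern population quantities, and do not certify a model that passes
a test on a finite sample.

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof of Lemma~\ref{lem:feature}}\label{app:feature}

The assignment $\Phi(z)\mapsto k(z,\cdot)$ preserves inner products, so it
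extends to a linear isometry $U$ from the closed span of the $\Phi(z)$ onto
$\Hs_k$. Let $\Pi$ be the orthogonal projection onto that span. Then
$(U\Pi v)(z)=\langle U\Pi v,U\Phi(z)\rangle=\langle v,\Phi(z)\rangle$, and
$U\Pi$ maps the closed unit ball onto the closed unit ball. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{(a) The norm formula}
Put $\Phi(x,y)=K_xk_y\in\V$. By \eqref{eq:repro},
$\langle\Phi(x,y),\Phi(x',y')\rangle=k_\X(x,x')k_\Y(y,y')$. The moment
assumptions make $\Delta$ defined almost everywhere, and make
$M=\E\|\Phi(X,Y)\|+\E\|\Phi(X,\tilde Y)\|$ finite. Since
$|k_\X(x,x')|^2\le k_\X(x,x)k_\X(x',x')$, we have
$\E\|k_\X(x,X)\Delta(X)\|\le M\sqrt{k_\X(x,x)}$, so $(T\Delta)(x)$ exists for
every $x$.

The linear functional
\[
v\longmapsto\E\big\langle v,\Phi(X,Y)-\Phi(X,\tilde Y)\big\rangle
\]
on $\V$ has norm at most $M$, so it equals $\langle\cdot,m\rangle$ for some
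$m\in\V$. By Lemma~\ref{lem:feature}, its norm $\|m\|$ is the ACMMD. Evaluating
it at $v=K_xg$ and conditioning on $X$ gives
\[
\langle g,m(x)\rangle
=\E\big[k_\X(x,X)\big(g(Y)-g(\tilde Y)\big)\big]
=\E\big[k_\X(x,X)\langle g,\Delta(X)\rangle\big]
=\langle g,(T\Delta)(x)\rangle
\]
for all $x\in\X$ and $g\in\Hs_\Y$. Hence $m=T\Delta$.

\paragraph{(b) The vanishing criterion}
If $\PP_{|x}=Q_{|x}$ a.e., then $\Delta=0$ a.e., and this in turn gives
$\ACMMD=0$ by (a). Now suppose that $\ACMMD=0$. For $f\in\Hs_\X$ and
$g\in\Hs_\Y$, the function
$f(x)g(y)=\langle f\otimes g,\,k_\X(x,\cdot)\otimes k_y\rangle$ lies in $\Hs_k$
by Lemma~\ref{lem:feature}. Therefore
\[
\E\big[f(X)\big(g(Y)-g(\tilde Y)\big)\big]=0 .
\]
Fix $y$ and put $d_y(x)=\PP_{|x}(y)-Q_{|x}(y)$. Let $g\to\delta_y$ uniformly.
Since $f(X)$ is integrable, we get $\E[f(X)d_y(X)]=0$. Now let $f\to d_y$ in
$L^1(\PP_X)$. Since $|d_y|\le1$, we get
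\[
\E\big[d_y(X)^2\big]=0 .
\]
There are countably many $y$, so $\PP_{|x}=Q_{|x}$ a.e.

\paragraph{(c) Universal kernels}
Each $\delta_y$ belongs to $C_0(\Y)$, in which $\Hs_\Y$ is uniformly dense.
Likewise $\Hs_\X$ is uniformly dense in $C_0(\X)$. Finally, $C_0(\X)$ is dense in
$L^1$ of any Borel probability measure on a locally compact second countable
space \citep[Theorems~2.18 and~3.14]{rudin}. \qed

\section{Proofs related to reliability}

\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

Write $G=F/w$ and $t_n(q)=\sum_{y>n}q(y)$.

\paragraph{The approximants belong to $\HP$}
Expanding the exponential in
$\kP(q,q')=w(q)w(q')e^{\langle\mu_q,\mu_{q'}\rangle/\sigma^2}$ shows that
$\kP(q,q')=\langle\Psi(q),\Psi(q')\rangle$, where
\[
\Psi(q)=w(q)\Big(\frac{\mu_q^{\otimes j}}{\sigma^j\sqrt{j!}}\Big)_{j\ge0}
\in\bigoplus_{j\ge0}\Hs_\Y^{\otimes j}.
\]
Discrete masses give $\langle\delta_y,\mu_q\rangle=q(y)$. The inner product of
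$\Psi(q)$ with $\sigma^j\sqrt{j!}\,\delta_{y_1}\otimes\dots\otimes\delta_{y_j}$
is thus $w(q)q(y_1)\cdots q(y_j)$. By Lemma~\ref{lem:feature}, $\HP$ contains $w$
times every polynomial in finitely many of the $q(y)$.

The variables $\min(\xi_i,n)$ are independent and take the values $1,\dots,n$
with probabilities $q(1),\dots,q(n-1)$ and $1-\sum_{y<n}q(y)$. Summing over their
$n^n$ joint outcomes shows that $\E G(\hat q_n)$ is such a polynomial. Hence
$F_n\in\HP$.

\paragraph{The error bound}
The vectors $k_{\xi_i}$ are independent, with mean $\mu_q$ and norm at most
$\kappa$, so
\[
\E\Big\|\frac1n\sum_{i=1}^nk_{\xi_i}-\mu_q\Big\|^2
=\frac{\E\|k_{\xi_1}\|^2-\|\mu_q\|^2}{n}\le\frac{\kappa^2}{n}.
\]
Truncation changes $k_{\xi_i}$ only when $\xi_i>n$, and then by at most
$2\kappa_n$ in norm. Consequently
\begin{equation}\label{eq:lln}
\E\MMD(\hat q_n,q)\le r_n(q):=\kappa/\sqrt n+2\kappa_nt_n(q).
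\end{equation}
As $w\le1$, we have $|F_n(q)-F(q)|\le\E|G(\hat q_n)-G(q)|$, and \eqref{eq:rate}
follows. More generally, suppose that $G$ is bounded and that
$|G(q')-G(q)|\le\varepsilon$ for all $q'$ with $\MMD(q',q)\le\eta$. Then Markov's
inequality and \eqref{eq:lln} give
\begin{equation}\label{eq:err}
|F_n(q)-F(q)|\le\varepsilon+2\|G\|_\infty\,r_n(q)/\eta .
\end{equation}

\paragraph{(a) Uniform approximation}
An MMD-uniformly continuous $F$ is bounded. Indeed, any two distributions are
joined by a segment of MMD-length at most $2\kappa$, which can be cut into a
fixed number of pieces on each of which $F$ varies by at most $1$. Since $1/w$ is
bounded and Lipschitz, $G$ is also bounded and uniformly continuous. So for each
$\varepsilon>0$, one $\eta$ serves for all $q$ in \eqref{eq:err}. As
$\sup_qr_n(q)\le\kappa/\sqrt n+2\kappa_n\to0$, we get $F_n\to F$ uniformly.

Conversely, every $f\in\HP$ is Lipschitz, because
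\[
|f(q)-f(q')|^2\le\|f\|^2\big(2-2\kP(q,q')\big)
\le\|f\|^2\MMD^2(q,q')/\sigma^2 .
\]
Uniform limits of such functions are uniformly continuous.

\paragraph{(b) Approximation on compact sets}
With $\TV(q,q')=\sum_y(q(y)-q'(y))_+$, we have for every $n$
\begin{equation}\label{eq:top}
\MMD(q,q')\le2\kappa\TV(q,q'),\qquad
\TV(q,q')\le\MMD(q,q')\sum_{y\le n}\|\delta_y\|_{\Hs_\Y}+t_n(q).
\end{equation}
The second bound uses $q(y)-q'(y)=\langle\delta_y,\mu_q-\mu_{q'}\rangle$. Since
$t_n(q)\to0$ for fixed $q$, the two metrics define the same topology. Thus $G$ is
bounded and MMD-continuous, and $|F_n|\le\|G\|_\infty$.

Let $S$ be compact and $\varepsilon>0$. One $\eta$ serves in \eqref{eq:err} for
all $q\in S$: otherwise, compactness would give two sequences with a common limit
in $S$ along which $G$ differs by more than $\varepsilon$. The continuous
functions $t_n$ decrease to zero, so they converge uniformly on $S$ by Dini's
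theorem. Hence $\sup_Sr_n\to0$, and $F_n\to F$ uniformly on $S$.

\paragraph{(c) Other forms of universality}
A continuous function on $S$ extends to a bounded continuous function on $\PY$ by
Tietze's theorem, so (b) gives density in $C(S)$. For a finite Borel measure
$\nu$ on a metric space, bounded continuous functions are dense in $L^p(\nu)$. By
(b) and dominated convergence, each of them is an $L^p(\nu)$ limit of elements of
$\HP$. Finally, a finite signed measure $\nu$ that annihilates $\HP$ annihilates
its closure $L^1(|\nu|)$, and is therefore zero. \qed

\subsection{Proof of Corollary~\ref{cor:rel}}\label{app:cor}

The Borel $\sigma$-algebra of $\PY\subset\ell^1$ is generated by the coordinates
$q(y)$, so $Q_{|X}$ is a random element of $\PY$. The conditional law of $Y$
given $Q_{|X}$ exists because $\Y$ is countable. Apply
Theorem~\ref{thm:main}(b) with input $Q_{|X}$, model $q\mapsto q$ and input
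kernel $\kP$. Both kernels are bounded, so the moment assumptions hold. Condition
\eqref{eq:U} follows from Theorem~\ref{thm:univ}(c) and $\delta_y\in\Hs_\Y$.
Hence the ACMMD--Rel vanishes if and only if $\PP(Y\in\cdot\mid Q_{|X}=q)=q$ for
almost every $q$ under the law of $Q_{|X}$. \qed

\subsection{Functions vanishing at infinity on the space of distributions}
\label{app:c0}

Any TV-neighborhood of $q\in\PY$ contains, for some $s>0$, all the points
$(1-s)q+s\delta_y$ with $y\in\Y$. These infinitely many points are at mutual
distance $s$, so the neighborhood is not compact. If $F\in C_0(\PY)$ had
$F(q)\ne0$, then $\{|F|\ge|F(q)|/2\}$ would be a compact neighborhood of $q$.
Hence $C_0(\PY)=\{0\}$. \qed

\end{document}
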